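# An Exponential Gain from Data Filtering in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Image–text datasets are routinely filtered by a teacher model before contrastive training. Linear theory explains this as a reduction of sampling error, which vanishes anyway as the dataset grows. We show that the CLIP loss with unrestricted encoders has a second gain from filtering, which survives infinite data and can be exponentially large. Let $\eta\in(0,1)$ be the fraction of correctly matched pairs. For every $\epsilon>0$ we construct distributions that a model of logit scale $\beta$ and embedding dimension $\beta^2$ represents exactly. On them, $(i)$ training without filtering gives retrieval accuracy at most $\epsilon$, even with unlimited dimension and logit scale up to $\exp(\beta^{c})$, while $(ii)$ one round of teacher-based filtering at the original model size gives accuracy at least $1-\epsilon$. We also prove that filtering can always undo the corruption. Repeated soft filtering converges to the clean model for every representable distribution. A variant that trains its teachers on the rejected pairs reproduces the clean loss to within $\delta$ in $O(\beta^2/(\eta\delta)^2)$ rounds, for every distribution.

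## 1 Introduction

CLIP [1] learns an image encoder and a text encoder from pairs collected on the web, where many captions are unrelated to their images. A standard remedy is to score each pair with a trained teacher and keep the high-scoring pairs. The benefit persists on pools of billions of pairs [2], and a teacher's own accuracy predicts its quality as a filter poorly [3].

Pareek, Oh and Du [4] analyzed this *Train-Filter-Train* pipeline when a fraction $\eta$ of $n$ pairs is matched and the rest are paired at random. For Gaussian data, linear encoders and a linear contrastive loss, they showed that filtering improves the subspace error from $1/(\eta\sqrt n)$ to $1/\sqrt{\eta n}$ or better. They identify linearity, and the gap between subspace error and downstream accuracy, as main limitations. In their model, more data can always replace filtering.

A simple argument suggests that the same holds beyond linear models. Let $R$ be the density ratio of clean pairs to independent pairs. The best score function on corrupted data is $\log(1-\eta+\eta R)$, which ranks captions exactly as $R$ does. So a sufficiently large model with enough data needs no filter, in line with recent experiments on language models [7]. This leaves two questions. How much larger must the unfiltered model be? And can filtering, with no outside teacher, recover the clean model without this extra capacity?

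**Contributions.** We answer both questions for the softmax CLIP loss with arbitrary encoders and infinite data.

- Any fixed fraction of mismatched pairs can force an exponential increase in the logit scale (Theorem 1) and in the embedding dimension (Proposition 1).
- On the distributions of Theorem 1, one round of threshold filtering turns a teacher of accuracy at most $\epsilon$ into a student of the same size with accuracy at least $1-\epsilon$ (Theorem 2). This separation is our main result.
- For every distribution that the model class represents, repeated soft filtering converges to the clean model, starting from the raw data (Theorem 3).
- Training the teachers on the *rejected* pairs gives a polynomial bound on the number of rounds. It needs neither representability nor a convex model class (Theorem 4).

## 2 Related work

The closest work is [4], which builds on the linear analysis of Nakada et al. [5]. We use its corruption model, its filtering algorithm, and its observation that corrupted pairs which pass the filter resemble clean ones. Sun et al. [6] show a benefit of filtering for one-hidden-layer encoders on a sparse variant of the linear model. Mohri et al. [7] use a low-rank linear model to show that bad data hurts small models and spares large ones. Nicolicioiu et al. [8] find empirically that iterated self-filtering improves CLIP, and Shen and Sanghavi [9] analyze iterated trimming in generalized linear models. The expressive power of contrastive embeddings is studied in [13, 14]. To our knowledge, no earlier work gives a superpolynomial capacity gap between filtered and unfiltered contrastive training.

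Long and Servedio [10] showed that random label noise can defeat convex losses over a fixed set of features. Our lower bounds show a failure of this kind when both encoders are learned without restriction. Symmetrizing a bounded-norm function and proving that the result is smooth is a method of Razborov [12] and of Daniely et al. [11].

Algorithm 2 turns out to be an EM algorithm [15], and its analysis uses the mirror-descent view of Kunstner et al. [16]. Algorithm 3 adapts the boosting proofs of the hard-core lemma [17, 18]. Its aim of making a subset unlearnable also appears in adversarial filtering [19].

## 3 Setup

### 3.1 Bimodal data model

Images and captions range over finite sets $\mathcal X$ and $\mathcal Y$. Clean pairs have a law $P$ whose marginals $\mu,\nu$ have full support. Put $\Pi=\mu\otimes\nu$ and $R=P/\Pi$.

**Assumption 1 (Corruption model).** For some $\eta\in(0,1)$, the raw data has law
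$$P_\eta=\eta P+(1-\eta)\Pi .$$

For Gaussian $P$, this is the corruption model of [4]. Write $\rho=P_\eta/\Pi=1-\eta+\eta R$.

A *filter* is a function $w:\mathcal X\times\mathcal Y\to[0,1]$ that gives the probability of keeping each pair. The retained data has law $D[w]=wP_\eta/\mathbb E_{P_\eta}w$. The oracle filter $w^\star=\eta R/\rho$ is the posterior probability that a pair is clean, and $D[w^\star]=P$.

**Notation.** A law $D$ has marginals $D_X,D_Y$ and mutual information $I(D)$. We write $\mathrm{sig}(t)=1/(1+e^{-t})$ and $t_+=\max\{t,0\}$. Logarithms are natural.

### 3.2 Contrastive learning formulation

The class $\mathcal S(m,\beta)$, with embedding dimension $m$ and logit scale $\beta$, consists of the scores
$$s(x,y)=\langle f(x),g(y)\rangle+a(x)+b(y),\qquad f(x),g(y)\in\mathbb R^m,\quad \|f(x)\|^2,\|g(y)\|^2\le\beta. \tag{1}$$
The encoders $f,g$ and the offsets $a,b$ are arbitrary functions. The value $\infty$ for $m$ or $\beta$ removes that constraint. The logit scale is the inverse temperature, which CLIP caps at 100. Concatenating embeddings adds dimensions and scales, and shows that $\mathcal S(\infty,\beta)$ is convex. We call $P$ *realizable* in a class if $\log R$ belongs to it.

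Theorems 1 and 2 and Proposition 1 hold, with the same proofs, if offsets are forbidden and embeddings are normalized as in CLIP. Their comparison scores have only constant offsets, and two extra coordinates fix the norms.

For a data law $D$, define the row- and column-normalized scores
$$s^{\rm r}(x,y)=s(x,y)-\log\mathbb E_{y'\sim D_Y}e^{s(x,y')},\qquad s^{\rm c}(x,y)=s(x,y)-\log\mathbb E_{x'\sim D_X}e^{s(x',y)} .$$
The loss is
$$\mathcal L(s;D)=-\tfrac12\,\mathbb E_D\left[s^{\rm r}+s^{\rm c}\right]. \tag{2}$$
If $D$ is the empirical law of $n$ pairs, this is the full-batch CLIP loss minus $\log n$. We work with population laws, as in [21]. After filtering, the negatives also come from the retained data. A *$\delta$-minimizer* over a class is a member whose loss is within $\delta$ of the infimum.

Both $D^{\rm r}_s=e^{s^{\rm r}}D_X\otimes D_Y$ and $D^{\rm c}_s=e^{s^{\rm c}}D_X\otimes D_Y$ are probability laws, and
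$$\mathcal L(s;D)+I(D)=\tfrac12\mathrm{KL}(D\|D_s^{\rm r})+\tfrac12\mathrm{KL}(D\|D_s^{\rm c}). \tag{3}$$

**Definition 1.** Draw $(x,y)\sim P$ and independent distractors $y_1,\dots,y_K\sim\nu$. The retrieval accuracy of $s$ is
$$\mathrm{ACC}_K(s)=\mathbb P\left[s(x,y)>s(x,y_j)\text{ for all }j\right].$$

## 4 Baseline: unfiltered contrastive learning

Fix $\epsilon\in(0,1)$ and put $p=\epsilon/200$. For a large integer $N$, let
$$k=N^{20},\qquad \beta=3N^2k,\qquad K=\lceil N^{0.9}\rceil ,$$
and let $M$ be an integer with $N^{1/2}\le M\le\lceil N^{2-2p}\rceil$. An image $x=(u,i)$ and a caption $y=(v,i')$ each consist of a *content vector* in $\{\pm1\}^{2k}$ and a *keyword* in $[M]$. Define
$$T=\frac{\langle u,v\rangle}{2\sqrt k},\qquad Z=\mathbb I\{i=i'\},\qquad P(x,y)\propto e^{-N^2T^2}\left(\frac{p(M-1)}{1-p}\right)^{Z}. \tag{4}$$
The marginals are uniform. A clean pair has $|T|$ of order $1/N$, against order $1$ for a random pair. Independently of the content, its keywords agree with probability $p$.

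The functions $Z$, $T^2$ and $ZT^2$ are inner products of the embeddings $e_i$, of $u\otimes u/(2\sqrt k)$, and of their tensor product. Their scales are $1,k,k$, and their total dimension is at most $9Mk^2<\beta^2$. Hence
$$a_0+a_1Z+a_2T^2+a_3ZT^2\in\mathcal S(\beta^2,\beta)\quad\text{whenever } |a_1|,|a_2|,|a_3|\le N^2. \tag{5}$$
In particular $P$ is realizable in $\mathcal S(\beta^2,\beta)$. Training in this class on clean data gives accuracy $1-o(1)$, by Lemma 6 with $D=P$.

**Theorem 1.** *Let $M=\lceil N^{1/2}\rceil$. There is $c=c(\epsilon)>0$ such that the following holds for every $\eta\in(0,1)$ and all large $N$. Suppose that either*

1. *$\beta'=\beta$ and $m\ge\beta^2$, or*
2. *$\beta\le\beta'\le\exp(\beta^c)$ and $m\ge\beta'^5$,*

*where $m=\infty$ is allowed. Then every $(1/\beta)$-minimizer $s$ of $\mathcal L(\cdot\,;P_\eta)$ over $\mathcal S(m,\beta')$ has $\mathrm{ACC}_K(s)\le\epsilon$.*

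Thus one percent of mismatched pairs can lower the accuracy from above 99% to below 1%. More data, better encoders and wider embeddings do not repair this.

Theorem 1 does not cover models of moderate dimension with a much larger logit scale. We treat them using a hard distractor, which has the right keyword and slightly wrong content. Given $(x,y)\sim P$, draw $y^-$ uniformly among the captions for which $(x,y^-)$ lies in
$$H=\{Z=1,\ \log N\le N|T|\le2\log N\}.$$

**Proposition 1.** *Let $M=\lceil N^{2-2p}\rceil$, fix $\eta\in(0,1)$, and let $N$ be large. Let $m\ge\beta^2$ and $\beta'\ge\beta$, either of which may be infinite, satisfy $\min\{m,\beta'\}\le\exp(\beta^c)$. Over $\mathcal S(m,\beta')$, the event $s(x,y)>s(x,y^-)$ has probability*

- *at most $\epsilon$ for every $1$-minimizer of $\mathcal L(\cdot\,;P_\eta)$;*
- *at least $1-\epsilon$ for every $(1/\beta)$-minimizer of $\mathcal L(\cdot\,;P)$.*

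**Remark 4.1 (Exponential capacity is enough).** For a suitable absolute constant $C$, every $1$-minimizer of $\mathcal L(\cdot\,;P_\eta)$ over $\mathcal S(\infty,e^{C\beta})$ has $\mathrm{ACC}_K=1-o(1)$. With unlimited dimension, the scale that unfiltered training needs in Theorem 1 is therefore $\exp(\beta^{\Theta(1)})$.

These three statements are proved in Appendix B.

## 5 Our approach: teacher-based filtering

We start with the algorithm of [4], run with the CLIP loss.

> **Algorithm 1: Train-Filter-Train.** Input: a threshold $\theta$.
>
> **Step 1 (Train).** Let $s_{\rm T}$ be a $(1/\beta)$-minimizer of $\mathcal L(\cdot\,;P_\eta)$ over $\mathcal S(m,\beta)$.
>
> **Step 2 (Filter).** Let $w=\mathbb I\{s_{\rm T}>\theta\}$.
>
> **Step 3 (Train).** Output a $1$-minimizer $s_{\rm S}$ of $\mathcal L(\cdot\,;D[w])$ over $\mathcal S(m,\beta)$.

**Theorem 2.** *Take the distribution of Theorem 1, any $\eta\in(0,1)$, large $N$, and any $m\ge\beta^2$. For every teacher $s_{\rm T}$ there is a threshold $\theta$ such that every output of Algorithm 1 satisfies*
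$$\mathrm{ACC}_K(s_{\rm S})\ge1-\epsilon,\qquad\text{although}\qquad \mathrm{ACC}_K(s_{\rm T})\le\epsilon .$$

The proof is in Appendix C. Two training runs at scale $\beta$ achieve what one run at scale $\exp(\beta^c)$ and unlimited dimension cannot. The theorem also gives an extreme case of the finding in [3]: a model that is almost always wrong downstream can be an excellent filter.

We next ask what filtering achieves on arbitrary data. Algorithm 2 repeats the pipeline with a soft threshold, always filtering the raw data afresh. Its logarithmic term compensates for the change of marginals caused by the previous filter. Unsubscripted expectations in Algorithms 2 and 3 are under $P_\eta$.

> **Algorithm 2: Repeated filtering.** Start from $w_0\equiv\eta$. For $t=0,1,\dots$:
>
> **Train.** Let $s_t$ minimize $\mathcal L(\cdot\,;D)$ over $\mathcal S(\infty,\beta)$, where $D=D[w_t]$. Add a constant so that $\mathbb E_{D_X\otimes D_Y}e^{s_t}=1$.
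>
> **Filter.** Set $\displaystyle w_{t+1}(x,y)=\mathrm{sig}\Big(s_t(x,y)+\log\frac{\mathbb E[w_t\mid x]\;\mathbb E[w_t\mid y]}{(1-\eta)\,\mathbb E\, w_t}\Big)$.

**Theorem 3.** *For every $P$ realizable in $\mathcal S(\infty,\beta)$ and every $\eta\in(0,1)$, Algorithm 2 is well defined and satisfies*
$$w_t\to w^\star,\qquad D[w_t]\to P,\qquad s_t\to\log R .$$
*Moreover, $\sum_{t\ge0}\big(\mathbb E_{P_\eta}(w_t-w^\star)_+\big)^2\le2\eta\beta$.*

The proof is in Appendix D. No condition is placed on the first teacher. The last bound does not depend on the number of images or captions, and it controls the mass that is wrongly kept.

We do not prove a rate for the mass that is wrongly discarded. The difficulty is that a clean subpopulation rejected by an early teacher has almost no weight in the next training run. Algorithm 3 avoids this by training on what the filter discards.

Let $\mathcal H$ be any class of functions $\mathcal X\times\mathcal Y\to[-1,1]$ closed under negation. An example is the set of cosine similarities of two neural networks with linear output layers.

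> **Algorithm 3: Training on the rejected pairs.** Input: a tolerance $\delta>0$. Put $\gamma=\eta\delta/\beta$, $\kappa=\gamma/(1-\eta)$ and $S_0=0$. For $t=0,1,\dots$:
>
> **Filter.** Set $w_t=\mathrm{sig}\big(S_t(x,y)-\theta(x)-\tilde\theta(y)\big)$, with thresholds chosen so that $\mathbb E[w_t\mid x]=\mathbb E[w_t\mid y]=\eta$ for all $x,y$.
>
> **Train.** Let $\kappa h_t$ be a $(\kappa^2/4)$-minimizer of $\mathcal L(\cdot\,;D[1-w_t])$ over $\kappa\mathcal H$.
>
> **Update.** If its loss is at least $-\kappa^2/4$, output $w_t$. Otherwise set $S_{t+1}=S_t+\gamma h_t$.

**Theorem 4.** *For every $P$, every $\eta\in(0,1)$ and every such $\mathcal H$, Algorithm 3 stops after at most $6\beta^2/(\eta\delta)^2$ updates. Its output $w$ satisfies*
$$\big|\mathcal L(s;D[w])-\mathcal L(s;P)\big|\le\delta$$
*simultaneously for all $s=\lambda h+a(x)+b(y)$ with $h\in\mathcal H$ and $|\lambda|\le\beta$.*

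The proof is in Appendix E. A minimizer on the filtered data is thus a $2\delta$-minimizer on clean data. Taking $\delta=1/(2\beta)$ also solves the task of Proposition 1, at the original model size and in polynomially many rounds.

**Remark 5.1 (Changing the loss).** Our lower bounds concern the CLIP loss as it is used. If $\eta$ is known, the unbiased correction of [20] gives the clean population loss as $\eta^{-1}[\mathcal L(s;P_\eta)-(1-\eta)\mathcal L(s;\Pi)]$, which puts negative weight on shuffled pairs. Theorems 3 and 4 show that discarding data achieves the same with the standard loss.

## 6 Analysis of the filtering algorithm

This section outlines the ideas behind Theorems 1 and 2.

### 6.1 The score used for filtering

The clean score is sharp because it is of order $-N^2$ on typical random pairs. Corruption presents those pairs as positives, so any competitive normalized score must have $\mathbb E_\Pi|s|=O(\log N)$. The model must therefore form a narrow peak at $T=0$ on an almost flat background.

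A logit scale of $e^\Lambda$ essentially limits the symmetrized score to frequencies $O(\sqrt\Lambda)$ in $T$. Together with the bound on $\mathbb E_\Pi|s|$, this forces the peak to be wide, and normalization then forces it to be low (Lemmas 3 and 4). Keywords are cheap to represent and keep their full weight. As a result, a wrong caption with the right keyword outranks most correct captions.

### 6.2 Analysis of thresholding on the score

At scale $\beta$, the teacher is close to an explicit score $c_Z-\alpha_ZT^2$ (Lemma 5). It gives the content a weight $\alpha_0$ of order $1$, where the correct weight is $N^2$. This ruins retrieval, but among pairs with $Z=0$ the order is still right.

A threshold just below $c_0$ keeps almost all clean pairs. The corrupted pairs that pass are, with rare exceptions, of two kinds. Some have $|T|=O(N^{-2/3})$ and resemble clean pairs. The others have matching keywords, and the student can treat them separately. Neither kind prevents the student from using the weight $N^2$ when $Z=0$.

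## 7 Conclusion and Broader Impacts

With the CLIP loss, randomly mismatched pairs cause an error that more data does not remove. Removing it by enlarging the model can cost an exponential factor, whereas filtering removes it at the original size.

Our results concern population losses in the full-batch limit, and they treat training as an optimization oracle. Algorithms 2 and 3 use the value of $\eta$. The separation is an asymptotic worst-case construction with a small exponent $c$, of order $\epsilon^2$. We do not claim that it measures the gain on real data. It is open whether Algorithm 2 always converges in polynomially many rounds.

Filters can remove subpopulations that an early teacher misunderstands. The stopping rule of Algorithm 3 suggests a check: train a model on the discarded pairs and see whether it learns anything.

## A Lemmas

In Appendices A–C, $P$ is given by (4), $\epsilon$ and $\eta$ are fixed, and $N$ is large. Implied constants depend only on $\epsilon$ and $\eta$. Put
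$$\Lambda=N^{p^2/100},\qquad c=p^2/2300,\qquad\text{so that}\quad \exp(\beta^c)\le e^{\Lambda/2}.$$

Let $\omega\in\{\pm1\}^{2k}$ be the entrywise product of $u$ and $v$, and let $J=\frac12\sum_l\omega_l=\sqrt k\,T$. Write $\chi_S=\prod_{l\in S}\omega_l$ and $\pi_z=\Pi(Z=z)$. Independence of the coordinates gives
$$\mathbb E_\Pi\big[\chi_S\,e^{\mathrm i\tau J}\big]=\big(\mathrm i\sin\tfrac\tau2\big)^{|S|}\big(\cos\tfrac\tau2\big)^{2k-|S|}. \tag{6}$$

The integer $J$ has law $q_j=4^{-k}\binom{2k}{k+j}$ under $\Pi$, with $\mathbb E_\Pi T^2=1/2$ and $\mathbb E_\Pi T^4\le3/4$. We use the standard bounds
$$\frac1{2\sqrt k}\le q_0\le\frac1{\sqrt{\pi k}},\qquad 1-\frac{j^2}{k}\le\frac{q_j}{q_0}=\prod_{l=1}^{|j|}\Big(1-\frac{2l-1}{k+l}\Big)\le1. \tag{7}$$

Let $G_\alpha$ be the law of $(u,v)$ with density $e^{-\alpha T^2}/\zeta(\alpha)$ relative to the uniform law. Put $\sigma^2(\alpha)=\mathbb E_{G_\alpha}T^2$.

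**Lemma 1.** *For $0<\alpha\le N^2$ and $|S|\ge4$,*
$$\frac1{10\sqrt{1+\alpha}}\le\zeta(\alpha)\le\min\Big\{1,\frac2{\sqrt\alpha}\Big\},\qquad \frac12-\alpha\le\sigma^2(\alpha)\le O(1/\alpha),\qquad |\mathbb E_{G_\alpha}\chi_S|=O(N^5/k^2).$$

*Proof.* By (7), $\zeta(\alpha)\le(\pi k)^{-1/2}(1+\sqrt{\pi k/\alpha})\le2/\sqrt\alpha$. Keeping only the terms with $j^2\le k/(2+2\alpha)$ gives the lower bound.

Next, $\sigma^2(\alpha)\ge\mathbb E_\Pi[T^2(1-\alpha T^2)]\ge\frac12-\alpha$. Since $\log\zeta$ is convex with derivative $-\sigma^2$, we also have $\frac\alpha2\sigma^2(\alpha)\le\log(\zeta(\alpha/2)/\zeta(\alpha))=O(1)$.

Finally, $e^{-\alpha T^2}=\mathbb E_\tau e^{\mathrm i\tau J}$ for $\tau\sim\mathcal N(0,2\alpha/k)$. By (6), $|\mathbb E_{G_\alpha}\chi_S|\le\mathbb E\tau^4/(16\zeta(\alpha))=O(N^5/k^2)$. ∎

On $\{Z=z\}$ we have $R=P(Z=z)\,e^{-N^2T^2}/(\pi_z\zeta(N^2))$. Hence
$$\tfrac N4\,e^{-N^2T^2}\le R\le15NM^Ze^{-N^2T^2},\qquad \rho\le15NM^Z\le N^4. \tag{8}$$

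**Lemma 2.** *For $s\in\mathcal S(\infty,\beta')$, let $\hat s_z(S)=\mathbb E_\Pi[s\chi_S\mid Z=z]$. Then $\sum_{S\ne\emptyset}|\hat s_z(S)|\le\beta'$.*

*Proof.* Offsets contribute zero when $S\neq\emptyset$. Given the keywords, the remaining term is $\langle\hat f_i(S),\hat g_{i'}(S)\rangle$, where the hats denote Fourier coefficients in $u$ and $v$. Apply Cauchy–Schwarz and Parseval's identity, and average over the keywords. ∎

Note that $\mathbb E_\Pi[s\mid\omega,Z=z]=\sum_S\hat s_z(S)\chi_S$. The *profile* of $s$ is $\phi=\mathbb E_\Pi[s\mid|J|,Z]$. We write $\phi_z(j)$ for its value at $Z=z$, $J=j$.

**Lemma 3 (Smoothness).** *Let $s\in\mathcal S(\infty,e^\Lambda)$, and suppose $A:=\mathbb E_\Pi[\,|s|\mid Z=z]\le e^\Lambda$. If $j\equiv j'\pmod 2$ and $|j|,|j'|\le t\sqrt k$ with $t^2\le1/2$, then*
$$|\phi_z(j)-\phi_z(j')|=O\big((A+1)\Lambda^{3/2}t^2\big).$$

*Proof.* Let $\Psi(\tau)=\mathbb E_\Pi[s\cos(\tau J)\mid Z=z]$. Then $|\Psi|\le A$, and Fourier inversion gives
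$$q_j\phi_z(j)=\frac1{2\pi}\int_{-\pi}^\pi\Psi(\tau)\cos(j\tau)\,d\tau .$$
The modulus of (6) is at most $\big(\frac{1+|\cos\tau|}2\big)^k\le e^{-k\sin^2\tau/4}$. Put $\xi=\sqrt{8\Lambda/k}$. By Lemma 2 and $|\hat s_z(\emptyset)|\le A$,
$$|\Psi(\tau)|\le2e^{-\Lambda}\le k^{-2}\quad\text{whenever }|\sin\tau|>\xi .$$
The remaining values of $\tau$ have measure at most $2\pi\xi$. Since $(j\pm j')/2$ are integers,
$$|\cos j\tau-\cos j'\tau|=2\Big|\sin\tfrac{(j+j')\tau}2\,\sin\tfrac{(j-j')\tau}2\Big|\le\tfrac12t^2k\sin^2\tau .$$
Therefore
$$|q_j\phi_z(j)-q_{j'}\phi_z(j')|\le\tfrac12t^2k\,(A\xi^3+k^{-2}),\qquad |q_{j'}\phi_z(j')|\le A\xi+k^{-2}.$$
By (7), $q_j,q_{j'}\ge1/(4\sqrt k)$ and $|q_{j'}/q_j-1|\le2t^2$. Divide the first bound by $q_j$, and use the second to bound $(q_{j'}/q_j-1)\phi_z(j')$. ∎

Define the windows $W_z=\{Z=z,\ |T|\le\sqrt{\pi_z}/\Lambda\}$ and the value $\Gamma=\frac32\eta p\log M$. By (7), the part of $W_z$ with either parity of $J$ has $\Pi$-mass $\Omega(\pi_z^{3/2}/\Lambda)$. Outside $W_0\cup W_1$ we have $N^2T^2\ge N^p$, so $R\le N^4e^{-N^p}$ there.

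**Lemma 4.** *Let $s\in\mathcal S(\infty,e^\Lambda)$ satisfy $\mathbb E_\Pi e^s\le2$.*

*(a) $\mathbb E_{P_\eta}s\le\Gamma+3\eta\log\Lambda$.*

*(b) If $\mathbb E_{P_\eta}s\ge\Gamma-4\eta\log\Lambda$, then $\phi\le2\log\Lambda$ on $W_0$, and $\phi\ge\frac32\log M-\frac p4\log N$ on $W_1$.*

*Proof.* We may assume $\mathbb E_{P_\eta}s\ge0$. Otherwise (a) is trivial, and the hypothesis of (b) fails because $\Gamma>4\eta\log\Lambda$. By Jensen's inequality and (8),
$$(1-\eta)\,\mathbb E_\Pi|s|\le\mathbb E_{P_\eta}|s|\le2\,\mathbb E_{P_\eta}s_+\le2\log\big(1+\mathbb E_{P_\eta}e^s\big)=O(\log N). \tag{9}$$
This is the step that uses the corruption.

Apply Lemma 3 with $A=O(\pi_z^{-1}\log N)$ and $t=\sqrt{\pi_z}/\Lambda$. It shows that $\phi$ varies by at most $1$ on each parity class of $W_z$. Since $\mathbb E_\Pi e^\phi\le2$, the mass of these classes forces
$$\phi\le U:=\tfrac32Z\log M+2\log\Lambda\quad\text{on }W_0\cup W_1 .$$
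By (9), pairs outside the windows contribute $o(1)$ to $\mathbb E_Ps$. Also $\mathbb E_\Pi s\le\log2$. Hence
$$\mathbb E_{P_\eta}s\le\Gamma+2\eta\log\Lambda+1-\eta\,\mathbb E_P[(U-\phi)\mathbb I_{W_1}] ,$$
which proves (a).

Under the hypothesis of (b), the last expectation is at most $7\log\Lambda$. Since $(-1)^J=\pm\chi_{[2k]}$, Lemma 1 shows that each parity class of $W_1$ has $P$-mass at least $p/3$. Thus, throughout $W_1$,
$$U-\phi\le1+21p^{-1}\log\Lambda\le\tfrac p4\log N .\qquad∎$$

**Lemma 5 (The teacher).** *There is a law $Q^\circ=e^{s^\circ}\Pi$ with uniform marginals such that*
$$s^\circ=c_Z-\alpha_ZT^2\in\mathcal S(\beta^2,\beta),\qquad \alpha_0=\Theta(1),\qquad |c_0|=O(1),$$
*and $|\mathcal L(s;P_\eta)-\mathcal L(s;Q^\circ)|=O(N^{-13})$ for all $s\in\mathcal S(\infty,\beta)$.*

*Proof.* Under $P_\eta$ and given $Z=z$, the content has law $\eta_zG_{N^2}+(1-\eta_z)G_0$, where $\eta_z=\eta P(Z=z)/P_\eta(Z=z)$. By continuity, there is $\alpha_z\in(0,N^2)$ with
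$$\sigma^2(\alpha_z)=\eta_z\sigma^2(N^2)+(1-\eta_z)/2 .$$
Since $\eta_0$ is bounded away from $0$ and $1$, Lemma 1 gives $\alpha_0=\Theta(1)$.

Let $Q^\circ$ have the same keyword law as $P_\eta$, and content law $G_{\alpha_Z}$ given the keywords. Then $e^{c_z}=P_\eta(Z=z)/(\pi_z\zeta(\alpha_z))$. So $|c_0|=O(1)$ and $|c_1|=O(\log N)$, and (5) applies.

Given $Z=z$, the two laws give $\chi_S$ the same mean when $|S|\le3$. For odd $|S|$ both means vanish, and for $|S|=2$ the mean is determined by that of $T^2$. For larger $S$, both means are $O(N^5/k^2)$ by Lemma 1. Both densities depend only on $(\omega,Z)$, so Lemma 2 gives
$$|\mathbb E_{P_\eta}s-\mathbb E_{Q^\circ}s|=O(\beta N^5/k^2)=O(N^{-13}).$$
The marginals agree, so the other terms of the two losses are equal. ∎

**Lemma 6 (Accuracy).** *Let $C,\lambda$ be bounded independently of $N$. Let $D$ be a law with $D_X\le C\mu$ and $D_Y\le C\nu$, and with $D_Y\ge\nu/C$ outside a set of $\nu$-mass $O(1/N)$. Suppose $P\le\lambda D$ on a set $B$, and $\mathrm{KL}(D\|D_s^{\rm r})\le\Delta$. Then both $P(s^{\rm r}\ge0.94\log N)$ and $\mathrm{ACC}_K(s)$ are at least*
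$$P(B)-\frac{25\lambda(\Delta+1)}{\log N}-o(1).$$

*Proof.* Let $\iota=\log\frac{D}{D_X\otimes D_Y}$. By Lemma 1 and Markov's inequality, $N^2T^2\le0.01\log N$ with $P$-probability $1-o(1)$. On this event and $B$, (8) gives $\iota\ge0.99\log N-O(1)$.

We have $\mathbb E_D(\iota-s^{\rm r})\le\Delta$ and $\mathbb E_De^{s^{\rm r}-\iota}\le1$. Hence $\mathbb E_D(\iota-s^{\rm r})_+\le\Delta+1$. Markov's inequality at level $0.04\log N$ gives the first claim.

For each $x$ we have $\mathbb E_{D_Y}e^{s^{\rm r}(x,\cdot)}=1$. So a distractor has $s^{\rm r}\ge0.94\log N$ with probability $O(N^{-0.94})$. A union bound over the $K$ distractors gives the second claim. ∎

## B Proofs for the unfiltered baseline

Consider $s^\dagger=Z(\frac32\log M-MT^2)$, which lies in $\mathcal S(\beta^2,\beta)$ by (5). Each row and column average of $e^{s^\dagger}$ is at most $1+\sqrt M\zeta(M)\le3$. Also
$$\mathbb E_{P_\eta}s^\dagger\ge\Gamma-M\sigma^2(N^2)-\tfrac12=\Gamma-O(1).$$
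So every $1$-minimizer $s$ of $\mathcal L(\cdot\,;P_\eta)$, over any class containing $s^\dagger$, satisfies
$$\mathbb E_{P_\eta}s^{\rm r}+\mathbb E_{P_\eta}s^{\rm c}\ge2\Gamma-O(1). \tag{10}$$

### B.1 A proof of Theorem 1

**Step 1: Removing the dimension constraint.** We show that $s$ is an $O(N^{-13})$-minimizer over $\mathcal S(\infty,\beta')$.

In case 1, the score $s^\circ$ belongs to $\mathcal S(m,\beta)$, and by (3) it minimizes $\mathcal L(\cdot\,;Q^\circ)$ over all scores. The claim follows from Lemma 5.

In case 2, we use the Johnson–Lindenstrauss lemma: any $n$ vectors in the unit ball can be mapped to dimension $O(\xi^{-2}\log n)$ while changing all inner products and squared norms by at most $\xi$. Take $\xi=\beta'^{-2}$, note that $\log n=O(k)=o(\beta')$, and shrink the images by the factor $\sqrt{1+\xi}$. This puts every score in $\mathcal S(\infty,\beta')$ uniformly within $2/\beta'$ of a score in $\mathcal S(m,\beta')$. The two losses differ by at most $4/\beta'$.

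**Step 2: The profile.** Both $s^{\rm r}$ and $s^{\rm c}$ satisfy the assumptions of Lemma 4. By (10) and part (a) for $s^{\rm c}$, part (b) applies to $s^{\rm r}$. The profile $\phi$ of $s^{\rm r}$ therefore satisfies
$$\phi\le0.1\log N\ \text{ on }W_0,\qquad \phi\ge0.7\log N\ \text{ on }W_1 .$$

**Step 3: The score follows its profile.** Consider the group generated by simultaneous signed permutations of $u$ and $v$, simultaneous permutations of the keywords, and $u\mapsto-u$. It preserves $P_\eta$ and is transitive on $\mathcal X$ and on $\mathcal Y$. Its orbits on pairs are the level sets of $(|J|,Z)$.

The group average $\bar s$ of $s$ lies in the convex class $\mathcal S(\infty,\beta')$, and it equals $\phi$ up to a constant. The row and column halves of the loss are both convex and invariant, so averaging increases neither. By Step 1, it lowers each by at most $O(N^{-13})$.

Twice the row half equals $-\mathbb E_{P_\eta}\phi$ at $s$, and $-\mathbb E_{P_\eta}\phi+\log\mathbb E_\Pi e^\phi$ at $\bar s$. Hence
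$$\mathbb E_\Pi\big[e^{s^{\rm r}}-e^\phi-e^\phi(s^{\rm r}-\phi)\big]=1-\mathbb E_\Pi e^\phi=O(N^{-13}).$$
The integrand is nonnegative. By Step 2, it is at least $1$ on
$$E=\big(W_0\cap\{s^{\rm r}\ge0.4\log N\}\big)\cup\big(W_1\cap\{s^{\rm r}\le0.4\log N\}\big).$$
So $\Pi(E)=O(N^{-13})$, and $P(E)=O(N^{-9})$ by (8).

**Step 4: Retrieval.** The clean pair lies in $W_0\setminus E$ with probability $1-p-o(1)$. For every $x$, a distractor falls in $W_1$ with probability $\Omega(N^{-3/4}/\Lambda)$, which is much larger than $1/K$. So, with probability $1-o(1)$, some distractor falls in $W_1$ and none falls in $E$. That distractor strictly outranks a clean pair in $W_0\setminus E$. Thus $\mathrm{ACC}_K(s)\le p+o(1)\le\epsilon$. ∎

### B.2 A proof of Proposition 1

**Step 1: From dimension to scale.** Let $F$ be $s^{\rm r}$ or $s^{\rm c}$, and suppose $\mathbb E_{P_\eta}F\ge0$. We construct $F'\in\mathcal S(\infty,e^\Lambda)$ that agrees with $F$ outside a $1/k$ fraction of the rows and of the columns, and satisfies
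$$\mathbb E_\Pi e^{F'}\le2,\qquad \mathbb E_{P_\eta}F'\ge\mathbb E_{P_\eta}F-o(1).$$
If $\beta'\le e^\Lambda$, take $F'=F$. Otherwise the matrix $F$ has rank $d\le m+2\le e^{\Lambda/2}+2$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the row space of $F$ in $L^1(\nu)$, it gives
$$F(x,y)=\sum_{l\le d}f_l(x)g_l(y),\qquad \mathbb E_\nu|g_l|=1,\qquad |f_l(x)|\le\mathbb E_\nu|F(x,\cdot)|.$$
The derivation of (9) does not use the scale, so $\mathbb E_\Pi|F|=O(\log N)$.

Obtain $F'$ by setting to zero the rows with $\mathbb E_\nu|F(x,\cdot)|>k^2$ and the columns with $\sum_l|g_l(y)|>dk$. Each set has mass at most $1/k$. The score $F'$ has scale at most $d^{3/2}k^3\le e^\Lambda$, and $\mathbb E_\Pi e^{F'}\le1+2/k$. Since $F_+\le\log k+e^F/k$, the mean under $P_\eta$ drops by at most $(2\log k+N^4)/k=o(1)$.

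**Step 2: Unfiltered training.** Step 1 and Lemma 4(a) give $\mathbb E_{P_\eta}s^{\rm c}\le\Gamma+3\eta\log\Lambda+o(1)$. By (10), Step 1 applies to $F=s^{\rm r}$, and Lemma 4(b) applies to the resulting $F'$. The three items $x,y,y^-$ have uniform marginals. So $F'$ and $s^{\rm r}$ agree on both test pairs with probability at least $1-3/k$.

By (8), $P(Z=0,\ F'\ge2\log N)\le30/N$. Thus $F'(x,y)<2\log N$ with probability at least $1-p-o(1)$.

The pair $(x,y^-)$ is uniform on $H$. We have $H\subseteq W_1$ and $\Pi(H)\ge N^{-3}$. Put $Y=3\log N-F'$. Lemma 4(b) and $\mathbb E_\Pi e^{F'}\le2$ give
$$\mathbb E_\Pi[Y\mid H]\le3.25\,p\log N,\qquad \mathbb E_\Pi[e^{-Y}\mid H]\le2 .$$
Hence $\mathbb E_\Pi[Y_+\mid H]\le4p\log N$, and $F'(x,y^-)>2\log N$ with probability at least $1-4p$. The correct caption wins with probability at most $5p+o(1)\le\epsilon$.

**Step 3: Clean training.** By realizability and (3), $\mathrm{KL}(P\|P_s^{\rm r})\le2/\beta$. Lemma 6 gives $s^{\rm r}(x,y)>0$ with probability $1-o(1)$. Pinsker's inequality gives $\mathbb E_\Pi|e^{s^{\rm r}}-R|\le2N^{-11}$. Since $R\le1/2$ on $H$, we get $\Pi(s^{\rm r}\ge0\mid H)=O(N^{-8})$. ∎

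### B.3 A proof of Remark 4.1

By (5), and since its constant term is $O(\log N)$, we can write $\log R=2\beta h$ with $h$ an inner product of vectors of norm at most one. The function $t\mapsto\log(1-\eta+\eta e^{2\beta t})$ is $2\beta$-Lipschitz and bounded by $2\beta$ on $[-1,1]$.

By Jackson's theorem, an $L$-Lipschitz function on $[-1,1]$ is within $O(L/d)$ of a polynomial of degree $d$. So some polynomial of degree $O(\beta)$ approximates our function within $1$. Expanding in Chebyshev polynomials shows that its coefficients have absolute sum $e^{O(\beta)}$.

Powers of $h$ are inner products of tensor powers and have scale one. Thus some score in $\mathcal S(\infty,e^{C\beta})$ is uniformly within $1$ of $\log\rho$. By (3), Lemma 6 applies to every $1$-minimizer, with $D=P_\eta$, $B=\mathcal X\times\mathcal Y$, $\lambda=1/\eta$ and $\Delta=O(1)$. ∎

## C A proof of Theorem 2

The bound on the teacher's accuracy is case 1 of Theorem 1. Write $s=s_{\rm T}$, and let $\ell(x)=s-s^{\rm r}$ and $\tilde\ell(y)=s-s^{\rm c}$ be its normalizers on the raw data.

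**Step 1: The teacher is close to $s^\circ$.** By Lemma 5 and (3), the divergences $\mathrm{KL}(Q^\circ\|e^F\Pi)$ for $F\in\{s^{\rm r},s^{\rm c}\}$ are $O(N^{-13})$. The KL divergence dominates the squared Hellinger distance, so
$$\mathbb E_\Pi\big(e^{F/2}-e^{s^\circ/2}\big)^2=O(N^{-13}).$$
Call a pair *bad* if, for one of these two choices of $F$,
$$\max\{F,s^\circ\}\ge c_0-4\alpha_0\quad\text{and}\quad|F-s^\circ|>N^{-2}.$$
The corresponding integrand is $\Omega(N^{-4})$ at a bad pair, so bad pairs have $\Pi$-mass $O(N^{-9})$.

Call a row *good* if at most a tenth of its pairs are bad. Let $E$ consist of the bad pairs together with all pairs in rows that are not good. Then $\Pi(E)=O(N^{-9})$ and $P(E)=O(N^{-5})$.

The set $\{Z=0,|T|\le2\}$ fills at least $0.8$ of every row, and $s^\circ\ge c_0-4\alpha_0$ on it. Any two good rows therefore share a column $y$ in which both pairs lie in this set and are not bad. Both row normalizers are then within $2N^{-2}$ of $\tilde\ell(y)$. So there is a number $\ell_0$ with $|\ell(x)-\ell_0|\le4N^{-2}$ for all good rows.

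**Step 2: The retained set.** Put $t_0=N^{-2/3}$, and choose
$$\theta=\ell_0+c_0-2\alpha_0t_0^2,\qquad B=\{s>\theta\}.$$
Note that $\alpha_0t_0^2>5N^{-2}$ for large $N$. Consider a pair outside $E$ with $Z=0$.

- If $|T|\le t_0$, then $s\ge\ell_0+c_0-\alpha_0t_0^2-5N^{-2}>\theta$, so the pair is retained.
- If the pair is retained, then $s^{\rm r}>c_0-2\alpha_0t_0^2-4N^{-2}\ge c_0-4\alpha_0$. Since it is not bad, $s^\circ\ge s^{\rm r}-N^{-2}$, and so $T^2\le3t_0^2$.

Consequently $P(B)\ge1-p-o(1)$ and $\Pi(B)\le1/M+O(t_0)+\Pi(E)=o(1)$. The retained mass $\bar w=P_\eta(B)$ satisfies
$$\eta(1-p)-o(1)\le\bar w\le\eta+o(1).$$
For $D=D[\mathbb I_B]$, this gives
$$D_X\le\tfrac2\eta\mu,\qquad D_Y\le\tfrac2\eta\nu,\qquad D(Z=1)\le2p,\qquad P\le(1+o(1))D\ \text{ on }B .$$

Every column has $P(Z=0,|T|\le t_0\mid y)\ge3/4$. All but an $O(N^{-5})$ fraction of the columns have $P(E\mid y)\le1/4$, and these satisfy $D_Y(y)\ge\eta\nu(y)/2$. So $D$ meets the assumptions of Lemma 6.

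**Step 3: A sharp score now has low loss.** Let $s'=(1-Z)(\log N-N^2T^2)$, which lies in the class by (5). Its row and column partition functions under $D$ are at most $\frac2\eta(1+N\zeta(N^2))=O(1)$.

We bound $\mathbb E_D[(1-Z)N^2T^2]$ in three parts.

- Clean pairs contribute $O(N^2\sigma^2(N^2))=O(1)$.
- Corrupted pairs outside $E$ have $T^2\le3t_0^2$ and mass $O(t_0)$. They contribute $O(N^2t_0^3)=O(1)$.
- Corrupted pairs in $E$ contribute $O\big(N^2\sqrt{\mathbb E_\Pi T^4\cdot\Pi(E)}\big)=o(1)$.

Hence $\mathcal L(s';D)\le-(1-2p)\log N+O(1)$.

**Step 4: The student.** By (8),
$$I(D)\le\mathrm{KL}(D\|\Pi)\le\log N+D(Z=1)\log M+O(1)\le(1+p)\log N+O(1).$$
Together with Step 3 and (3), this gives $\mathrm{KL}(D\|D^{\rm r}_{s_{\rm S}})\le6p\log N+O(1)$. Lemma 6 now yields
$$\mathrm{ACC}_K(s_{\rm S})\ge1-151p-o(1)\ge1-\epsilon .\qquad∎$$

## D A proof of Theorem 3

Write $\mathcal S=\mathcal S(\infty,\beta)$ and $\bar\eta=1-\eta$. The set $\mathcal S$ is closed and convex, being a compact convex set plus a subspace. Define $V_t>0$ by $w_t=V_t/(\bar\eta+V_t)$, so that $V_0\equiv\eta$. The oracle filter corresponds to $V^\star=\eta R$. We have $\rho=\bar\eta+V^\star$ and $\log V^\star\in\mathcal S$. In this appendix, unsubscripted expectations are under $\Pi$.

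**Step 1: Training solves a convex problem.** The functional
$$\mathcal J_t(V)=\mathbb E[V-w_t\rho\log V]$$
is strictly convex and coercive in $\log V$. It therefore has a unique minimizer $\hat V$ subject to $\log V\in\mathcal S$. Varying the offsets shows that $\hat V\Pi$ and $w_tP_\eta$ have the same marginals.

Let $D=D[w_t]$, $\bar w=\mathbb E_{P_\eta}w_t$ and $\hat Q=\hat V\Pi/\bar w$. For a probability law $Q$, the value $\mathcal J_t(\bar wQ/\Pi)$ equals $\bar w\,\mathrm{KL}(D\|Q)$ plus a constant. So $\hat Q$ uniquely minimizes $\mathrm{KL}(D\|Q)$ among the laws with $\log Q\in\mathcal S$.

For $s\in\mathcal S$, both laws on the right of (3) are of this kind. Since $\hat Q$ has the marginals of $D$, both equal $\hat Q$ when $s=\log\frac{\hat Q}{D_X\otimes D_Y}$. Hence a minimizer exists, and both laws equal $\hat Q$ at every minimizer. Then $s^{\rm r}=s^{\rm c}$, which forces all row and column normalizers to be one constant.

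The normalized minimizer is thus $s_t=\log\frac{\hat Q}{D_X\otimes D_Y}$. Substituting it in the filter step gives $V_{t+1}=\hat V$.

**Step 2: A potential inequality.** Define
$$\mathcal B(V)=\mathbb E\Big[V\log\frac V{V^\star}-V+V^\star\Big]\ge0,\qquad \mathcal F(V)=\mathbb E[\rho\log(\bar\eta+V)-V]\le\mathcal F(V^\star).$$
First-order optimality of $V_{t+1}$ in the direction of $\log V^\star$ says that $\mathbb E[(V_{t+1}-w_t\rho)\log(V^\star/V_{t+1})]\ge0$. Equivalently,
$$\mathcal J_t(V^\star)-\mathcal J_t(V_{t+1})\ge\mathcal B(V_{t+1}).$$
The key identity is $V_t-w_t\rho=w_t(V_t-V^\star)$. It gives
$$\mathcal J_t(V^\star)-\mathcal J_t(V_t)=\mathcal B(V_t)-\mathcal G_t,\qquad \mathcal G_t:=\mathbb E\Big[w_t(V_t-V^\star)\log\frac{V_t}{V^\star}\Big],$$
where the integrand of $\mathcal G_t$ is nonnegative. Convexity of $r\mapsto\log(\bar\eta+e^r)$ gives
$$\mathcal J_t(V_t)-\mathcal J_t(V_{t+1})\le\mathcal F(V_{t+1})-\mathcal F(V_t).$$
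Combining the three relations,
$$\mathcal G_t\le\mathcal B(V_t)-\mathcal B(V_{t+1})+\mathcal F(V_{t+1})-\mathcal F(V_t).$$
Summing over $t$ and using convexity of the KL divergence,
$$\sum_t\mathcal G_t\le\eta\,\mathrm{KL}(\Pi\|P)+\mathrm{KL}(P_\eta\|\Pi)\le\eta\,(\mathbb E_P-\mathbb E_\Pi)\log R\le2\eta\beta. \tag{11}$$
In the last step the offsets cancel, because $P$ and $\Pi$ have the same marginals.

**Step 3: Wrongly kept mass.** We have $\rho(w_t-w^\star)=\bar\eta(V_t-V^\star)/(\bar\eta+V_t)$. Cauchy–Schwarz and the inequality $\log(V_t/V^\star)\ge1-V^\star/V_t$ give
$$\big(\mathbb E_{P_\eta}(w_t-w^\star)_+\big)^2\le\mathbb E\frac{(V_t-V^\star)_+^2}{\bar\eta+V_t}\le\mathcal G_t .$$
With (11), this proves the stated bound.

**Step 4: Convergence.** It remains to keep $w_t$ away from zero. Let $r_t(x)=\mathbb E_\nu V_t(x,\cdot)$. By Step 1,
$$r_{t+1}(x)=\mathbb E_\nu[w_t\rho]=\mathbb E_\nu\Big[V_t\,\frac{\bar\eta+V^\star}{\bar\eta+V_t}\Big].$$
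In particular $r_t\le1$, so $V_t\le1/\min\nu$. A row average can therefore shrink by at most a fixed factor in one round. If $r_t(x)\le\min\nu\cdot\min V^\star$, then $V_t\le V^\star$ on that row, and the average does not shrink at all. Hence $\inf_tr_t(x)>0$. The same holds for the column averages $\tilde r_t(y)$.

Since $\log V_t\in\mathcal S$, we have $V_t(x,y)V_t(x',y')\ge e^{-4\beta}V_t(x,y')V_t(x',y)$. Averaging over $(x',y')$ and using $\mathbb EV_t\le1$ gives
$$V_t(x,y)\ge e^{-4\beta}r_t(x)\tilde r_t(y).$$
So $w_t$ is bounded away from zero. By (11), $\mathcal G_t\to0$, and therefore $V_t\to V^\star$. The three limits follow. ∎

## E A proof of Theorem 4

The potential is the logistic loss for predicting whether a pair is clean:
$$\Phi(F)=\mathbb E_{P_\eta}\big[\log(1+e^F)-w^\star F\big]\ge0,\qquad\Phi(0)=\log2 .$$

**Step 1: The thresholds.** Under $P_\eta$ we have $\mathbb E[w^\star\mid x]=\mathbb E[w^\star\mid y]=\eta$. So on the affine space of functions $S_t-\theta(x)-\tilde\theta(y)$, replacing $w^\star$ by $\eta$ changes $\Phi$ only by a constant. The resulting function is strictly convex and coercive, so it has a unique minimizer $F_t$ on that space.

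The first-order conditions for $F_t$ are exactly the quotas in the filter step. Hence the thresholds exist and $w_t=\mathrm{sig}(F_t)$.

The laws $D_t=D[w_t]$ and $\bar D_t=D[1-w_t]$ both have marginals $\mu,\nu$, and
$$(w^\star-w_t)P_\eta=\eta\,(P-D_t)=(1-\eta)(\bar D_t-\Pi). \tag{12}$$
Write $\Delta_t(h)=(\mathbb E_{\bar D_t}-\mathbb E_\Pi)h$. Apply Jensen's inequality and Hoeffding's lemma to each row and column. For every $h\in\mathcal H$, this gives
$$-\kappa\Delta_t(h)\le\mathcal L(\kappa h;\bar D_t)\le-\kappa\Delta_t(h)+\kappa^2/2. \tag{13}$$

**Step 2: Each update lowers the potential.** If the algorithm does not stop, (13) gives $\Delta_t(h_t)>\kappa/4$. By (12), $\mathbb E_{P_\eta}[(w^\star-w_t)h_t]>\gamma/4$. The second derivative of $r\mapsto\log(1+e^r)$ is at most $1/4$, so
$$\Phi(F_{t+1})\le\Phi(F_t+\gamma h_t)\le\Phi(F_t)-\frac{\gamma^2}4+\frac{\gamma^2}8 .$$
Since $\Phi(F_0)\le\log2$, there are at most $8\log2/\gamma^2\le6\beta^2/(\eta\delta)^2$ updates.

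**Step 3: The output.** When the algorithm stops, $\mathcal L(\kappa h;\bar D_t)\ge-\kappa^2/2$ for every $h\in\mathcal H$. By (13) and closure under negation, $|\Delta_t(h)|\le\kappa$. Then (12) gives
$$|\mathbb E_{D_t}h-\mathbb E_Ph|\le(1-\eta)\kappa/\eta=\delta/\beta .$$
The laws $D_t$ and $P$ have the same marginals, so the offsets and the partition functions contribute equally to the two losses. The losses of $s=\lambda h+a+b$ therefore differ by at most $|\lambda|\delta/\beta\le\delta$. ∎
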